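# Feature Placement on Graph Topology Can Cancel the Entire Advantage of GNNs: Minimax Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

If a graph and its node features are both informative, must a classifier gain from using them together? Contextual stochastic block models say yes, but they assume that topology and features are independent given the classes. Lee et al. (2024) found that enforcing this independence, by shuffling features within each class, markedly improves graph neural networks (GNNs) on real data. We determine exactly how much the dependence can cost. For sparse two-class block models with Gaussian features, at every degree and homophily level, we

- (*i*) prove that the best accuracy under the worst within-class placement of features equals the larger of the feature-only and graph-only accuracies,
- (*ii*) show that the shuffle raises the effective signal-to-noise ratio from the maximum of the two sources to at least their sum, and
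- (*iii*) show that (*i*) fails for some non-Gaussian features.

The main tool is a new comparison theorem: a Poisson number of symmetric observations can simulate a Gaussian observation of the same accuracy. Hence the shuffle gain can be information-theoretic, and no architecture or preprocessing recovers it in general.

## 1. Introduction

A GNN for node classification has two natural baselines. One uses only the node's features, as an MLP does. The other uses only the graph and the training labels, as label propagation does. The reason to use a GNN is that it should beat both.

Lee et al. (2024) showed that its margin depends on something neither baseline sees. They permuted feature vectors at random among nodes of the same class. The baselines did not move, while GNN accuracy rose by up to ten percentage points. They attributed this to the dependence between topology and features, which they call *A-X dependence*.

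Existing theory does not say whether this is a weakness of particular GNNs or a limit set by the data. One line of work models the dependence but analyzes a fixed aggregation rule (Lee et al., 2024; Zheng et al., 2024). Another studies optimal classifiers but assumes that there is no dependence given the classes (Mossel & Xu, 2016; Deshpande et al., 2018; Yu & Polyanskiy, 2022). The distinction matters in practice. Lee et al. propose to reproduce the shuffle gain without test labels, which is possible only if the information is already in the data.

We therefore study two research questions.

- **RQ1.** Given the graph model and the feature distributions, what accuracy can be guaranteed under arbitrary A-X dependence?
- **RQ2.** How much does the shuffle add, and can a classifier obtain that gain by itself?

We answer RQ1 exactly for Gaussian features. Write the optimal feature-only and graph-only accuracies as $\Phi(z_X)$ and $\Phi(z_G)$, where $\Phi$ is the standard normal distribution function. As the graph grows, the optimal accuracy from both sources is

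$$
\Phi\big(\max\{z_X,z_G\}\big)\ \text{ under the worst placement},\qquad
\text{at least }\ \Phi\Big(\sqrt{z_X^2+z_G^2}\Big)\ \text{ after the shuffle}.
$$

For example, suppose both baselines reach 80%. The features can be placed so that the best possible accuracy is arbitrarily close to 80%. Shuffling that same dataset raises it above 88%.

## 2. Preliminaries

**Graphs.** Nodes $i\in[n]$ have independent uniform classes $Y_i\in\{\pm1\}$. Independently, they have unobserved i.i.d. weights $w_i>0$ of mean one. Fix $d>0$ and $|\theta|<1$. The graph $G$ contains each edge independently with probability

$$
p_{ij}=\min\{1,\ d\,w_iw_j(1+\theta Y_iY_j)/n\}.
$$

The limiting mean degree is $d$ and the limiting edge homophily is $(1+\theta)/2$. Taking $w_i\equiv1$ gives the stochastic block model (SBM). Other weights allow, for example, power-law degrees. Each node joins the training set $T$ independently with probability $\rho\in[0,1)$.

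**Experiments.** An *experiment* $P=(P_+,P_-)$ is the pair of laws of an observation given a class. Its Bayes error under the uniform prior is $\operatorname{err}(P)$. We say that $Q$ *dominates* $P$, written $Q\succeq P$, if one Markov kernel maps $Q_+$ to $P_+$ and $Q_-$ to $P_-$.

An experiment is *symmetric* if its log-likelihood ratio under $P_-$ is distributed as the negative of that under $P_+$. The Gaussian experiment $\mathcal N_v$ has laws $N(\pm\sqrt v,1)$ and error $\Phi(-\sqrt v)$. The experiment $\mathcal N_\infty$ reveals the class. Logarithms are natural.

**Features.** Given $(Y,w,G,T)$, draw $X_i^0\sim P_{Y_i}$ on $\mathbb R^k$ independently. The feature-only error is $\varepsilon_X=\operatorname{err}(P)=\Phi(-z_X)$.

We call $P$ *Gaussian-dominated* if $\mathcal N_{z_X^2}\succeq P$. Two examples are:

- Gaussian classes with a common covariance, in any dimension. Here $z_X$ is half the feature distance FD of Lee et al.
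- Class labels flipped with probability $\varepsilon_X$, obtained by taking the sign of a Gaussian observation.

**Limit tree.** In the limit tree, a vertex of weight $w$ has $\operatorname{Poi}(dw)$ children. The root weight has the law of $w_1$, and the other weights are independent and size-biased. The root class is uniform. Each child keeps its parent's class with probability $(1+\theta)/2$.

**Known results.** We use the following two facts.

- **(F1) Local convergence** (Bollobás et al., 2007; van der Hofstad, 2024, Ch. 3). For fixed $r$, the empirical law of the radius-$r$ balls of $G$, marked with weights, classes and independent node marks, converges in probability to that of the limit tree.
- **(F2) Boundary irrelevance** (Yu & Polyanskiy, 2022, Thm. 1, applied to the subtrees of the root's children). Observe each non-root vertex of the tree through one symmetric experiment of error below $1/2$. The root's log-likelihood ratio from the first $r$ levels has a weak limit as $r\to\infty$. This limit is unchanged if the classes at level $r$ are also revealed. Their theorem allows any offspring law.

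## 3. Measure and Comparison

### 3.1 Goal and Intuition

To make the graph useless, we want features that already contain what message passing would compute. A natural attempt is to run belief propagation with some privately revealed labels and use its outputs as features.

The difficulty is that the features must have a prescribed Gaussian law, while beliefs on a sparse graph are not Gaussian. We must convert one law into the other *with no loss of accuracy*. Otherwise the beliefs would be more accurate than the features, and a classifier might recover the difference.

### 3.2 Comparison Theorem

**Error curve.** We measure an experiment by its weighted errors at all thresholds:

$$
B_P(t)=\int\min\{e^{t}\,dP_+,\ e^{-t}\,dP_-\},\qquad t\in\mathbb R .
$$

Thus $B_P(0)=2\operatorname{err}(P)$. By Blackwell (1953), $Q\succeq P$ if and only if $B_Q(t)\le B_P(t)$ for all $t$.

**Theorem 3.1 (Gaussian extremality).** *Let $Q$ consist of $\operatorname{Poi}(\Lambda)$ conditionally independent observations from a symmetric experiment with bounded log-likelihood ratio. The finite rate $\Lambda$ may be random, independently of the class. Then $Q$ dominates the Gaussian experiment whose error is $\operatorname{err}(Q)$. The same holds if $Q$ also reveals the class on an independent event.*

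The observations supplied by a node's neighbors in the limit tree have this form. The theorem holds at every rate and involves no central limit approximation. Complete proofs of all statements appear in Appendix A.

## 4. Arrangements and GNN Theory

This section answers **RQ1**.

### 4.1 Dependence Model: Arrangements

**Arrangements.** An *arrangement* sets $X_i=X^0_{\pi(i)}$, where the random permutation $\pi$ preserves both classes and the set $T$. It may depend arbitrarily on $(Y,G,T,X^0)$. The *feature shuffle* is the arrangement with $\pi$ uniform. Shuffling any arrangement produces it, so the shuffle always restores the contextual SBM.

An arrangement is *faithful* if, given $(Y,T)$, the $X_i$ are exactly independent with laws $P_{Y_i}$. Neither the graph alone nor the features alone can distinguish a faithful arrangement from the shuffle, even when all classes are known.

**Error.** A classifier is any function of $(G,X,T,Y_T)$. It may know the model and the rule generating $\pi$, and its computation is unrestricted. Its error is the expected number of misclassified nodes outside $T$, divided by $(1-\rho)n$. Let $\mathcal R_n(\pi)$ be the least possible error.

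**Graph-only baseline.** In the limit tree, reveal each non-root class independently with probability $s$. Let $e_r(s)$ be the Bayes error for the root given the first $r$ levels. Put

$$
e(s)=\lim_{r\to\infty}e_r(s)\quad(s>0),\qquad e(0)=\lim_{s\downarrow0}e(s),\qquad f(s)=(1-s)e(s).
$$

Let $D_s=(G,S,Y_S)$, where $S$ contains each node independently with probability $s$.

**Lemma 4.1 (Graph-only error).** *The function $e$ is continuous on $[0,1]$. For $s\in(0,1)$, the Bayes error $\operatorname{err}(Y_1\mid D_s)$ tends to $f(s)$.*

This lemma is a standard consequence of (F1) and (F2). The graph-only error is therefore

$$\varepsilon_G=e(\rho)=\Phi(-z_G).$$

The case $\rho=0$ represents learning from few labels. There, the classifier also receives labels sampled at a rate $\rho_n\to0$, *after* the features are arranged. We take $\rho_n\to0$ slowly enough that the graph-only error tends to $e(0)$, which Lemma 4.1 permits.

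**Lemma 4.2 (Little information gives little accuracy).** *Let $s,\eta>0$ with $s+2\sqrt\eta<1$. If $I(Y;Z\mid D_s)\le\eta n$, then*

$$
\frac1n\sum_i\operatorname{err}(Y_i\mid D_s,Z)\ \ge\ f(s+2\sqrt\eta)-\eta^{1/4}-o(1),
$$

*uniformly over the random variable $Z$.*

### 4.2 Classification under the Worst Arrangement: Theory

**Analysis setting.** We fix $d$, $\theta$, $\rho$, the weight law and the feature law, and let $n\to\infty$.

**Theorem 4.3 (Exact worst case).** *For Gaussian-dominated features,*

$$
\lim_{n\to\infty}\ \sup_\pi\ \mathcal R_n(\pi)=\min\{\varepsilon_X,\varepsilon_G\}.
$$

*Moreover, for every $\gamma>0$ there are $\eta>0$ and faithful arrangements under which, for large $n$, every classifier has error at least $\min\{\varepsilon_X,\varepsilon_G\}-\gamma$. This holds even if the classifier receives arbitrary additional advice of entropy at most $\eta n$.*

*Proof sketch.* The two baselines give the upper bound. For the lower bound, privately reveal just enough labels for the graph-based error to fall slightly below $\min\{\varepsilon_X,\varepsilon_G\}$.

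By Theorem 3.1, each node can turn its local view of these labels into a sample from its own class's feature law, without knowing its class. We give the node an actual same-class feature resembling that sample. This assignment reveals only a small amount of further information per node. By Lemma 4.2, a classifier therefore does little better than one that sees the private labels. ∎

The two baselines also keep their errors under any joint law with the prescribed marginals for $(Y,T,G)$ and $(Y,T,X)$. Since our arrangements are faithful, the formula also gives the worst case over all such couplings.

### 4.3 The Role of the Feature Law

For a single binary decision, the best individual source is always minimax optimal (de Oliveira et al., 2021). Theorem 4.3 does not follow from this, because one arrangement must defeat the classifier at all nodes at once. For general features, that is impossible.

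**Proposition 4.4 (Guaranteed gain for erasure features).** *Let $\theta,\rho\in(0,1)$. Let $X_i^0=Y_i$ with probability $1-2\varepsilon_G$, and $X_i^0=0$ otherwise. Then $\varepsilon_X=\varepsilon_G$, but*

$$\limsup_n\ \sup_\pi\ \mathcal R_n(\pi)<\varepsilon_G .$$

**Summary.** With Gaussian features, choosing the better baseline is minimax optimal. The graph has guaranteed value if and only if it beats the features on its own.

In the SBM with few labels, $e(0)$ is the tree reconstruction error. It equals $1/2$ when $d\theta^2\le1$ (Evans et al., 2000; Mossel et al., 2015). Up to this Kesten–Stigum threshold, A-X dependence can therefore make the graph useless at every feature distance.

## 5. Feature Shuffle in Worst-Case Graphs

This section answers **RQ2**.

**Theorem 5.1 (Shuffle gain).** *Let $\theta\ne0$, and let the features be Gaussian with a common covariance and $0<z_X<\infty$. There is $z_N>0$ with $z_N\ge z_G$ such that*

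$$
\limsup_n\ \mathcal R_n(\mathrm{shuffle})\ \le\ \Phi\Big(-\sqrt{z_X^2+z_N^2}\Big)\ <\ \min\{\varepsilon_X,\varepsilon_G\}.
$$

**Shuffling without test labels.** Any preprocessing of the observed data, followed by any GNN, is a classifier. This includes rewiring and the pseudo-label shuffle of Lee et al. For small $\gamma$, the arrangements of Theorem 4.3 thus have a shuffle gain bounded away from zero, of which such methods recover at most $\gamma$.

**Feature homophily.** Lee et al. measure dependence by class-controlled feature homophily (CFH). Subtract the class means from the features. For each non-isolated node, compute its mean Euclidean distance to its neighbors and to all other nodes. Let $a$ and $b$ be the averages of these two quantities. Then $\mathrm{CFH}=(b-a)/\max\{a,b\}$.

**Proposition 5.2.** *In the SBM with features $N(\pm\mu,I_k)$, $k\ge2$, the arrangements of Theorem 4.3 can be chosen so that $|\mathrm{CFH}|\le C(d)/\sqrt k$ with probability tending to one.*

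A small CFH, as seen on the benchmarks, therefore does not rule out the worst case.

## 6. Discussion

**GNN theory: the prior literature.** Under conditional independence, graph convolution improves separability (Baranwal et al., 2021). On sparse graphs, even one optimal layer strictly improves on Gaussian features alone (Baranwal, 2026). Kanade et al. (2016) and Mossel & Xu (2016) conjectured that local algorithms are optimal given independent side information, and Yu & Polyanskiy (2022) proved it. We rely on their theorem.

Lee et al. (2024) and Zheng et al. (2024) relax independence within parametric families and study fixed aggregation rules. Work on robust community detection lets an adversary change the graph (Moitra et al., 2016). Our adversary changes neither source's distribution.

Worst-case couplings with fixed marginals appear in information decomposition (Bertschinger et al., 2014) and robust decision theory. The closest result is the two-state theorem of de Oliveira et al. (2021). We share their strategy of finding one experiment that dominates both sources. With two states, a least such experiment always exists. Our problem has $2^n$ states, and Proposition 4.4 shows that the two-state conclusion can fail.

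The proof of Theorem 3.1 uses the correlation inequality of Ginibre (1970). Related inequalities were proved for lattice Gaussians by Regev & Stephens-Davidowitz (2015) and for abelian heat kernels by Price (2016). Lemma 4.2 uses the random pinning idea of Montanari (2008).

**GNN theory: the present work.** We optimize over all classifiers and all forms of A-X dependence, and obtain an exact value. For Gaussian features, homophily, degrees and feature distance cannot by themselves certify that a GNN beats its two baselines. Any such guarantee needs an assumption on how features are placed.

**Limitations and future works.** First, the result concerns the worst case. It does not say how close real datasets are to that case.

Second, we treat two balanced classes and a fixed feature dimension. More classes, growing dimension, and the exact value for features that are not Gaussian-dominated remain open.

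Last, for $\rho>0$ the arrangement may depend on the split. This cannot be dropped. Suppose that $T$ is drawn afterwards, that $\theta\ne0$, and that $\varepsilon_X=\varepsilon_G$. Let a node of degree $d_i$ pick $\min\{d_i,\Delta\}$ neighbors. It uses the optimal vote of their labels if all lie in $T$ and an independent coin of bias $\rho^{\Delta-\min\{d_i,\Delta\}}$ lands heads. Otherwise it uses its own feature.

The vote is used with probability $\rho^\Delta$, independently of $(Y,G,X)$. Its limiting error tends to $e(1)$ as $\Delta$ grows, and two-node components show that $e(1)<e(\rho)$. So this rule beats both baselines for large $\Delta$. The exact minimax error for such fresh splits is open.

## A. Proofs

### A.1 Proofs for the Comparison Theorem

**Proof of Theorem 3.1.**

***Fourier formula.*** For a symmetric experiment, let $h=\frac12\log(dP_+/dP_-)$, assumed finite. Its laws under the two classes are $e^{\pm h}q(dh)$ for an even measure $q$ with $\int\cosh h\,dq=1$. Since $e^{-|x|}=\frac1\pi\int\frac{\cos\omega x}{1+\omega^2}\,d\omega$,

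$$
B_P(t)=\int e^{-|h+t|}\,q(dh)=\frac1\pi\int_{\mathbb R}\hat q(\omega)\,\frac{\cos\omega t}{1+\omega^2}\,d\omega. \tag{1}
$$

Independent observations convolve the measures $q$. For $\mathcal N_v$, we have $q=e^{-v/2}N(0,v)$, so $\hat q(\omega)=e^{-v(1+\omega^2)/2}$.

First take $\Lambda$ deterministic, with no revealing event. Let $q_1$ be the measure of one observation and put $\nu=\Lambda q_1$. The measure of $Q$ is $e^{-\Lambda}\sum_m\nu^{*m}/m!$. Its Fourier transform is $e^{-\psi}$, where

$$
\psi(\omega)=\int(\cosh h-\cos\omega h)\,\nu(dh).
$$

Direct integration gives

$$
\kappa(\omega):=\frac{\psi(\omega)}{1+\omega^2}=\int\!\!\int_0^{|h|}\sinh(|h|-x)\cos(\omega x)\,dx\,\nu(dh). \tag{2}
$$

So $\kappa$ is a nonnegative combination of cosines, and $0\le\kappa\le\kappa(0)<\infty$.

***Gaussian curves.*** Write $b_v=B_{\mathcal N_v}$. By (1),

$$\partial_vb_v(t)=-(2\pi v)^{-1/2}e^{-v/2-t^2/(2v)} .$$

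As $v$ runs over $[0,\infty]$, the value $b_v(0)$ decreases from $1$ to $0$. Define the continuous function $g_t$ on $[0,1]$ by $g_t(b_v(0))=b_v(t)$. Its derivative at $b_v(0)$ is $e^{-t^2/(2v)}$, so $g_t$ is increasing and concave. By Blackwell's theorem, it suffices to prove

$$
B_Q(t)\le g_t(B_Q(0))\quad\text{for all }t. \tag{3}
$$

***Positive correlation.*** For $u\in[0,1]$ and $v>0$, put

$$W(\omega)=e^{-u\psi(\omega)-v(1+\omega^2)/2},\qquad M=\int W(\omega)\,d\omega .$$

Let $\langle\cdot\rangle$ denote expectation under the density $W/M$. We claim that $\cos\omega x$ and $\cos\omega t$ have nonnegative covariance. We recall Ginibre's argument.

The covariance is a positive multiple of

$$
\iint(\cos\omega x-\cos\omega'x)(\cos\omega t-\cos\omega't)\,W(\omega)W(\omega')\,d\omega\,d\omega'.
$$

Substitute $\omega=\alpha+\beta$ and $\omega'=\alpha-\beta$, and set $F(\alpha)=\sin(\alpha x)\sin(\alpha t)e^{-v\alpha^2}$. Up to a positive factor, the integral becomes

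$$
\iint F(\alpha)F(\beta)\,e^{2u\int\cos(\alpha h)\cos(\beta h)\,\nu(dh)}\,d\alpha\,d\beta
=\sum_{m\ge0}\frac{(2u)^m}{m!}\int\Big(\int F(\alpha)\prod_{l=1}^m\cos(\alpha h_l)\,d\alpha\Big)^2d\nu^{\otimes m}\ \ge\ 0 .
$$

The expansion converges absolutely because $\nu$ is finite. Together with (2), the claim gives

$$
\langle\kappa\cos\omega t\rangle\ge\langle\kappa\rangle\langle\cos\omega t\rangle. \tag{4}
$$

***Interpolation at constant error.*** Define

$$B(t;u,v)=\frac1\pi\int W(\omega)\frac{\cos\omega t}{1+\omega^2}\,d\omega .$$

Then

$$\partial_uB=-\frac M\pi\langle\kappa\cos\omega t\rangle,\qquad \partial_vB=-\frac M{2\pi}\langle\cos\omega t\rangle .$$

Fix $v_1>0$ and solve $v'(u)=-2\langle\kappa\rangle$ backward from $v(1)=v_1$. The right side is smooth for $v>0$ and lies in $[-2\kappa(0),0]$. Hence the solution exists on $[0,1]$ and satisfies $v(u)\ge v_1$. Along it, (4) gives

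$$
\frac{d}{du}B(t;u,v(u))=-\frac M\pi\Big(\langle\kappa\cos\omega t\rangle-\langle\kappa\rangle\langle\cos\omega t\rangle\Big)\le0,
$$

with equality at $t=0$. Therefore

$$
B(t;1,v_1)\le b_{v(0)}(t)=g_t\big(b_{v(0)}(0)\big)=g_t\big(B(0;1,v_1)\big).
$$

Letting $v_1\downarrow0$ proves (3), by dominated convergence.

***Mixtures.*** Suppose each $Q_\xi$ satisfies (3), and the index $\xi$ is observed and independent of the class. The mixture has error curve $\mathbb E B_{Q_\xi}(t)$. By concavity, this is at most $g_t(\mathbb EB_{Q_\xi}(0))$, so the mixture satisfies (3).

This covers random $\Lambda$, because observing $\Lambda$ does not change the likelihood ratio. It also covers the revealing event, because $\mathcal N_\infty$ satisfies (3). ∎

**Application to the tree.** Suppose the non-root vertices are observed through a symmetric experiment. Given the root's class and weight $w$, the subtrees of its children form $\operatorname{Poi}(dw)$ i.i.d. observations. Their common experiment is symmetric, does not depend on $w$, and has $|h|\le\operatorname{artanh}|\theta|$. So Theorem 3.1 applies at every depth.

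### A.2 Proofs for the Graph-Only Baseline

**Proof of Lemma 4.1.**

***Continuity.*** Let $e_r^+(s)$ be the error when the classes at level $r$ are also revealed. The sequence $e_r$ is nonincreasing in $r$. By the Markov property, $e_r^+$ is nondecreasing in $r$. Both are continuous and nonincreasing in $s\in[0,1]$, since the first $r$ levels are almost surely finite.

The Bayes error is the expectation of a bounded continuous function of the log-likelihood ratio. So (F2) gives

$$e=\inf_re_r=\sup_re_r^+\quad\text{on }(0,1].$$

Thus $e$ is both upper and lower semicontinuous there. It is continuous at $0$ by definition. Exchanging suprema also gives $e(0)=\sup_re_r^+(0)$, the tree reconstruction error.

***Limit.*** By (F1), the tree rule on the radius-$r$ ball has error tending to $(1-s)e_r(s)$.

For the converse, we follow Mossel et al. (2015). Let $U$ be the ball of radius $r-1$ around node $1$. Additionally reveal all weights and all classes outside $U$. Among assignments $y_U$ consistent with $Y_S$, the posterior is proportional to

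$$
\prod_{\text{edges meeting }U}p_{ij}\ \prod_{\text{non-edges meeting }U}(1-p_{ij}).
$$

By (F1), the radius-$r$ ball is a tree with probability tending to one, and its size and weights are tight. Finite mean gives $\max_jw_j=o_P(n)$. Hence all these $p_{ij}$ are uniformly $o_P(1)$, and their sum is tight.

The first product is then proportional to $\prod(1+\theta y_iy_j)$, which gives the tree posterior. The logarithm of the second is

$$
-\frac dn\sum_{i\in U}w_i\sum_{j=1}^nw_j(1+\theta y_iY_j)+o_P(1).
$$

Since $n^{-1}\sum_jw_jY_j\to0$, this depends on $y_U$ only through an $o_P(1)$ term. The error is therefore at least $(1-s)e_r^+(s)-o(1)$. Let $r\to\infty$. ∎

**Proof of Lemma 4.2.** Put $\delta=\sqrt\eta$. Draw uniform nodes $J_1,J_2,\dots$ independently of each other and of everything else. Let

$$\mathcal F_l=(D_s,\ J_1,\dots,J_l,\ Y_{J_1},\dots,Y_{J_{l-1}}).$$

By the chain rule,

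$$
\sum_{l\le\lceil\delta n\rceil}I(Y_{J_l};Z\mid\mathcal F_l)\le I(Y;Z\mid D_s)\le\delta^2n .
$$

Some term is at most $\delta$. For that $l$, the inequalities of Pinsker and Jensen give

$$
\frac1n\sum_i\operatorname{err}(Y_i\mid D_s,Z)\ \ge\ \operatorname{err}(Y_{J_l}\mid\mathcal F_l,Z)\ \ge\ \operatorname{err}(Y_{J_l}\mid\mathcal F_l)-\sqrt{\delta/2}.
$$

The set $\{J_1,\dots,J_{l-1}\}$ is exchangeable and has fewer than $\delta n$ elements. It can be coupled to lie, with probability $1-o(1)$, in a set sampled at rate $2\delta$ independently of $(Y,D_s,J_l)$. The union of that set with $S$ has rate at most $s+2\delta$. By Lemma 4.1,

$$\operatorname{err}(Y_{J_l}\mid\mathcal F_l)\ge f(s+2\delta)-o(1).\qquad∎$$

### A.3 Proofs for the Worst Arrangement

**Proof of Theorem 4.3.**

***Upper bound.*** The feature-only Bayes rule makes the same number of test errors under every arrangement. The graph-only rule ignores $X$. Hence

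$$\limsup_n\sup_\pi\mathcal R_n(\pi)\le\varepsilon^*:=\min\{\varepsilon_X,\varepsilon_G\}.$$

For the lower bound, we may assume $0<\gamma<\varepsilon^*$.

***Step 1: private labels.*** The function $f(s)/(1-\rho)$ is continuous on $[\rho,1]$ and goes from $\varepsilon_G$ to $0$. Choose $s\in(\rho,1)$ at which it equals $\varepsilon^*-\gamma/2$. Then choose $r$ large and $\eta>0$ small so that $s+2\sqrt{3\eta}<1$ and

$$
\frac{(1-s)e_r(s)}{1-\rho}\le\varepsilon_X,\qquad
\frac{f(s+2\sqrt{3\eta})-(3\eta)^{1/4}}{1-\rho}>\varepsilon^*-\gamma. \tag{5}
$$

Form $S\supseteq T$ by adding each test node independently with probability $\sigma=(s-\rho)/(1-\rho)$. Then $S$ has rate $s$. Put $D=(D_s,T)$. Since $T$ is an independent thinning of $S$, we have $I(Y;T\mid D_s)=0$.

***Step 2: simulating a feature.*** Let $V_i$ be the radius-$r$ ball around $i$, marked with the classes of its nodes in $S$. For a test node, the limiting experiment $Q$ of $V_i$ reveals the class with probability $\sigma$. Otherwise it is the tree experiment of error $e_r(s)$. By (5),

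$$\operatorname{err}(Q)=(1-\sigma)e_r(s)\le\varepsilon_X .$$

Theorem 3.1 and the assumption on the features now give

$$
Q\succeq\mathcal N_{z_X^2}\succeq P .
$$

Let $K$ be a kernel mapping $Q_\pm$ to $P_\pm$. Extend it arbitrarily to balls that are not trees.

Choose a finite partition $c:\mathbb R^k\to[L]$ with

$$I\big(Y_1;X_1^0\mid c(X_1^0)\big)\le\eta .$$

This is possible because $I(Y_1;X_1^0)\le\log2$ is the supremum of the mutual informations of finite quantizations.

Independently given $D$, each test node draws a sample from $K(V_i,\cdot)$ and *requests* its cell $C_i$. By (F1), for every class $y$ and cell $l$,

$$
\frac1n\#\{i\notin T:Y_i=y,\ C_i=l\}\ \longrightarrow\ \frac{1-\rho}2\,P_y(c=l)\quad\text{in probability}. \tag{6}
$$

The counts with $c(X_i^0)$ in place of $C_i$ have the same limits.

***Step 3: the arrangement.*** Work separately in each class of test nodes. From every cell with more requests than features, select the surplus requests uniformly at random. Redirect the selected requests uniformly at random to fill the shortfalls of the other cells. Call the result $C'$. By (6), an expected $o(n)$ requests change.

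Within each class and cell, match the features $X_j^0$ to the requesting nodes uniformly at random. Training nodes keep their features. This defines an arrangement $X$.

The construction commutes in law with relabeling the nodes. So, given $(Y,T)$, a feature shuffle leaves the law of $X$ unchanged. But shuffled $X$ has the law of shuffled $X^0$, which is the law of $X^0$. Hence the arrangement is faithful.

***Step 4: information revealed.*** By the chain rule,

$$
I(Y;X\mid D)\le I(Y;C\mid D)+H(C'\mid D,C)+I(Y;X\mid D,C,C').
$$

The first term is zero. The second is $o(n)$, by Fano's inequality at each node, because $L$ is fixed and an expected $o(n)$ requests change.

For the third, note that $(C,C')$ depends on $X^0$ only through the cell counts in each test class. Given $(Y,D,C,C')$, the features are therefore independent. Their laws are $P_{Y_i}(\cdot\mid c=C_i')$ on test nodes and $P_{Y_i}$ on training nodes.

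Let $\bar P=(P_++P_-)/2$. Compare this product law with the one that uses $\bar P(\cdot\mid c=C_i')$ on test nodes instead. The latter depends only on $(D,C')$. The variational bound for mutual information gives

$$
\begin{aligned}
I(Y;X\mid D,C,C')&\le\mathbb E\sum_{i\notin T}\operatorname{KL}\big(P_{Y_i}(\cdot\mid c=C_i')\,\big\|\,\bar P(\cdot\mid c=C_i')\big)\\
&=(1-\rho)\,n\,I\big(Y_1;X_1^0\mid c(X_1^0)\big)\ \le\ \eta n .
\end{aligned}
$$

The equality holds because the pairs $(Y_i,C_i')$ and $(Y_i,c(X_i^0))$ have the same counts on test nodes.

***Step 5: conclusion.*** Let $Z$ consist of $T$, $X$, the advice and, if $\rho=0$, the labeled sample of rate $\rho_n$. That sample has entropy $o(n)$. Thus $I(Y;Z\mid D_s)\le3\eta n$ for large $n$.

Every classifier is a function of $(D_s,Z)$, and training nodes have zero error given $D_s$. By Lemma 4.2 and (5), its error exceeds $\varepsilon^*-\gamma$ for large $n$. ∎

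**Proof of Proposition 4.4.** Put $\alpha=1-2\varepsilon_G$. We always have $\mathcal R_n\le\varepsilon_X=\varepsilon_G$. Suppose that $\mathcal R_n(\pi_n)\to\varepsilon_G$ along a subsequence.

***Two constraints.*** Let $m_i=\mathbb E[Y_i\mid G,X,T,Y_T]$. Write $\mathbb E'$ for the expected sum over test nodes divided by $(1-\rho)n$. Then

$$\mathbb E'|m_i|=1-2\mathcal R_n\to\alpha=\mathbb E'|X_i| .$$

If $X_i\ne0$, then $m_i=X_i$. Hence $|m_i-X_i|=|m_i|-|X_i|$, and

$$
\mathbb E'|m_i-X_i|\to0. \tag{7}
$$

Let $\hat y_i\in\{\pm1\}$ be the depth-$r$ graph-only tree rule. Then $\mathbb E'\hat y_im_i=\mathbb E'\hat y_iY_i\to1-2e_r(\rho)$, so

$$
\mathbb E'\big(|m_i|-\hat y_im_i\big)\to2\big(e_r(\rho)-e(\rho)\big). \tag{8}
$$

The summands are nonnegative, and the right side tends to zero as $r\to\infty$.

***A finite component.*** Consider a marked tree $\mathsf H$ formed by $2N$ paths of length three and one path of length $\ell$, all starting at a center $o$. Only the far ends are training nodes. Exactly $N$ short paths end in class $-1$, and all other paths end in class $+1$.

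In the tree posterior the short paths cancel, so $Y_o$ has mean $\theta^\ell$. Let $\mathcal J$ be the set of neighbors of $o$ on the negative paths. Given $Y_o=\pm1$, their classes are independent with means

$$
a_+=\frac{\theta-\theta^2}{1-\theta^3}=\frac{\theta}{1+\theta+\theta^2},\qquad
a_-=\frac{-\theta-\theta^2}{1+\theta^3}=\frac{-\theta}{1-\theta+\theta^2}.
$$

Since $a_++a_-<0$, we can fix $\ell$ with $(1+\theta^\ell)a_++(1-\theta^\ell)a_-<0$. Then $\hat y_j=-1$ for $j\in\mathcal J$ and all large $r$. Next fix $N$ with $N^{-1/2}<a_+\theta^\ell$.

By (F1), components of $G$ isomorphic to $\mathsf H$ have positive limiting density, and their classes asymptotically follow the tree posterior. Let $\mathbb E_{\mathsf H}$ be the expected sum over these components divided by their expected number.

***Contradiction.*** Consider the event $A=\{X_o=1\}$, which is contained in $\{Y_o=1\}$. By (7),

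$$\mathbb P_{\mathsf H}(A)\ge\mathbb E_{\mathsf H}X_o=\mathbb E_{\mathsf H}m_o+o(1)=\theta^\ell+o(1).$$

By (8), with $r\to\infty$, we have $\mathbb E_{\mathsf H}\max\{m_j,0\}\to0$ for $j\in\mathcal J$. Let $\bar Y$ be the mean class on $\mathcal J$. Since $A$ is observable,

$$\mathbb E_{\mathsf H}[\bar Y\mathbf 1_A]=\frac1N\sum_{j\in\mathcal J}\mathbb E_{\mathsf H}[m_j\mathbf 1_A]\le o(1).$$

On the other hand,

$$
\mathbb E_{\mathsf H}[\bar Y\mathbf 1_A]\ge a_+\mathbb P_{\mathsf H}(A)-\mathbb E_{\mathsf H}\big[|\bar Y-a_+|\mathbf 1_{Y_o=1}\big]\ge a_+\theta^\ell-N^{-1/2}-o(1).
$$

These bounds contradict the choice of $N$. ∎

### A.4 Proofs for the Feature Shuffle

**Proof of Theorem 5.1.** After the shuffle, the features are independent of the graph given the classes. Let $Q_r$ be the tree experiment that observes the features and training labels of the non-root vertices up to depth $r$. Write $\operatorname{err}(Q_r)=\Phi(-z_r)$.

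The $z_r$ increase to a limit $z_N$. We have $z_1>0$ because $\theta\ne0$ and $z_X>0$. By (F2), revealing the classes at level $r$ does not change the limiting error. That error is therefore at most $\sup_re_r^+(\rho)=\varepsilon_G$, so $z_N\ge z_G$.

By Theorem 3.1, $Q_r\succeq\mathcal N_{z_r^2}$. The root's own feature is a conditionally independent observation equivalent to $\mathcal N_{z_X^2}$. Together they dominate $\mathcal N_{z_X^2+z_r^2}$. By (F1), the corresponding local classifier has limiting error at most $\Phi(-\sqrt{z_X^2+z_r^2})$. Let $r\to\infty$.

Isolated nodes ensure $z_G<\infty$. Since $z_X,z_N>0$ and $z_N\ge z_G$, the strict inequality follows. ∎

**Proof of Proposition 5.2.** Rotate so that $\mu$ lies along the first coordinate. This coordinate is sufficient for the class, so the partition $c$ in the proof of Theorem 4.3 can depend on it alone. The other coordinates of $X$ are then i.i.d. standard normal, independently of $(Y,G)$.

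Compute $a'$ and $b'$ like $a$ and $b$, using only these $k-1$ coordinates. Their class means tend to zero. By Chebyshev's inequality, both $a'$ and $b'$ converge in probability to $\mathbb E\|N(0,2I_{k-1})\|$, which is of order $\sqrt k$.

Let $x_j$ be the class-centered first coordinate, $d_j$ the degree of $j$, and $n'$ the number of non-isolated nodes. The triangle inequality gives

$$
|a-a'|+|b-b'|\le\frac4{n'}\sum_j(1+d_j)|x_j| .
$$

In probability, $n'/n\to1-e^{-d}$, $\ n^{-1}\sum_jx_j^2\to1$, and $n^{-1}\sum_jd_j^2\to d+d^2$. By Cauchy–Schwarz, the right side is at most a constant depending on $d$, with probability tending to one. Thus $|a-b|$ is bounded by such a constant, while $\max\{a,b\}\ge b'$ is at least of order $\sqrt k$. ∎
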